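# Approximate Nucleus Decomposition Without Enumerating $s$-Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(r,s)$ nucleus decomposition gives every $r$-clique of a graph a core number and arranges the resulting dense subgraphs in a hierarchy. On a graph with $n$ vertices, $m$ edges and arboricity $\alpha$, Shi, Dhulipala and Shun compute it in $O(m\alpha^{s-2})$ work, the cost of enumerating all $s$-cliques. Their $(\binom sr+\varepsilon)$-approximation has polylogarithmic span and the same work.

We show that approximation does not require enumeration. For all constants $r<s$ and $\varepsilon>0$, our randomized algorithm obtains $(1+\varepsilon)$-approximate core numbers from $\alpha^{o(1)}\operatorname{polylog} n$ non-adaptive calls to any routine that *counts* the $s$-cliques on each $r$-clique. For the ratio $\binom sr+\varepsilon$, the span outside these calls is polylogarithmic. Fast matrix multiplication then lowers the exponent of $\alpha$ for every $s\ge4$. When $s-r\le0.32\lfloor (r-1)/2\rfloor$, the exponent is arbitrarily close to $r-2$, which is that of the worst-case output size.

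The same bounds give an approximate hierarchy for $r\le2$. For $r\ge3$ they give a weaker hierarchy, which is only guaranteed to keep together the $\varepsilon k$-edge-connected parts of each $k$-nucleus. We compute the full $(1+\varepsilon)$-approximate hierarchy for $r\ge3$ in $\tilde O(n^{s-\delta})$ work for some $\delta>0$, and in $\tilde O(m\alpha^{s-2-\delta})$ work if $s\ge r+2$. A reduction from hyperclique detection explains why the full hierarchy is more expensive when $s$ is large compared with $r$.

## 1 Introduction

Sarıyüce et al. [21] proposed the $(r,s)$ nucleus decomposition as a common framework for $k$-cores, $k$-trusses and their higher-order analogues. A $k$-nucleus is a maximal connected family of $r$-cliques in which each member lies in at least $k$ of the $s$-cliques spanned by the family. The *core number* of an $r$-clique is the largest $k$ for which it belongs to a $k$-nucleus. The nuclei for different $k$ are nested, and the tree that they form is the *hierarchy*.

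Shi, Dhulipala and Shun [24] compute the core numbers and the hierarchy in $O(m\alpha^{s-2})$ expected work. They also give a $(\binom sr+\varepsilon)$-approximation with $O(\log^3n)$ span. Approximation reduces their span but leaves the work unchanged, since the algorithm still visits every $s$-clique. Yet for $r\ge2$ the output has size only $O(m\alpha^{r-2})$, and cliques can be counted much faster than they can be listed. This raises the question of whether the $s$-cliques must be visited at all.

The obvious attempt is to peel in rounds and recount by matrix multiplication after each round. It meets two obstacles. First, the number of rounds is known to be small only for ratios above $\binom sr$. Second, for $r\ge3$ the surviving $r$-cliques form a hypergraph, so recounting is no longer a clique counting problem in a graph.

We avoid both obstacles by doing all of the counting before anything is peeled. Each $r$-clique receives polylogarithmically many counters, each of which is a sum of ordinary clique counts. The counters describe a random sample of the $s$-cliques. This sample is never listed in full, but it can be peeled for any number of rounds at polylogarithmic cost per $r$-clique.

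Our contributions, for constant $r$, $s$ and $\varepsilon$, are as follows. All algorithms are randomized and succeed with high probability.

- A reduction from $(1+\varepsilon)$-approximate core numbers to clique counting, with subpolynomial overhead, for every $r<s$. For the ratio $\binom sr+\varepsilon$ the reduction has polylogarithmic span. It also returns a *robust* hierarchy, in which connections across sparse cuts may be missing (Theorem 6.3).
- Work bounds for these problems with a smaller exponent of $\alpha$ than in [24], for every $s\ge4$. When $r$ is large compared with $s-r$, the exponent is arbitrarily close to optimal (Theorem 7.2 and Table 1).
- The full approximate hierarchy, within the same bounds for $r\le2$ (Theorem 8.1). For $r\ge3$ we obtain it in $\tilde O(n^{s-\delta})$ work, and in $\tilde O(m\alpha^{s-2-\delta})$ work if $s\ge r+2$, with no bound on the span (Theorem 8.2).
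- A reduction from $r$-uniform hyperclique detection to exact core numbers, and to any constant-factor approximation of the full hierarchy (Theorem 8.3).

| $(r,s)$ | Shi et al. [24] | This paper | With $\omega\le9/4$ [18] |
|---|---|---|---|
| $(2,3)$ | $m\alpha$, up to $m^{3/2}$ | $m^{2\omega/(\omega+1)}$ | $m^{18/13}$ |
| $(3,4)$ | $m\alpha^2$ | $m\alpha^{\omega-1}$ | $m\alpha^{1.25}$ |
| $(5,7)$ | $m\alpha^5$ | $m\alpha^{2\omega-1}$ | $m\alpha^{3.5}$ |
| $s-r\le0.32\lfloor\frac{r-1}2\rfloor$ | $m\alpha^{s-2}$ | $m\alpha^{r-2}$ | $m\alpha^{r-2}$ |

*Table 1. Work for approximate core numbers. Logarithmic factors and an arbitrarily small constant in our exponents are omitted, and $\omega$ is the matrix multiplication exponent. Our bounds hold for ratio $1+\varepsilon$, and with polylogarithmic span for ratio $\binom sr+\varepsilon$.*

Our results are asymptotic, and we make no claim about practical performance.

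## 2 Related Work

Sarıyüce and Pinar [20] gave a sequential hierarchy algorithm. Shi et al. developed parallel algorithms for clique listing [22], for core numbers [23] and for the hierarchy [24]. Their approximation extends the $k$-core algorithm of Ghaffari et al. [13]. Anderson and Mayr [5] showed that ratios below $2$ are P-hard for $k$-cores, so a general $(1+\varepsilon)$-approximation with polylogarithmic span is unlikely.

The closest earlier results concern trusses, the case $(2,3)$. Burkhardt, Faber and Harris [6] compute all truss numbers up to $K$ in $m^{2\omega/(\omega+1)+o(1)}K^{1/(\omega+1)}$ time. They initialize a data structure by matrix multiplication, use it to recover the remaining triangles of a low-support edge, and update it as edges are removed. Our peeling step follows this pattern. Conte et al. [8] approximate the *largest* truss number within $1\pm\varepsilon$ by sampling triangles, which improves on $O(m\alpha)$ when triangles are plentiful. They also approximate it within a constant factor by matrix multiplication. Esfandiari et al. [10] use edge sampling for $k$-cores.

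Clique counting by matrix multiplication goes back to [4, 9, 17]. Polynomial improvements over brute force for hypercliques were found only recently [3, 7, 11, 26].

We borrow several tools. Lemma 5.3 is the reduction of Abboud, Lewi and Williams [1] from node-weighted to unweighted cliques. The tail bound in Lemma 5.1 follows the analysis of tabulation hashing by Pătraşcu and Thorup [19], and Lemma 5.2 is a variant of Karger's sampling theorem [16]. Decoding by subtraction is as in invertible Bloom lookup tables [14]. Signed counters for connectivity are due to Ahn, Guha and McGregor [2], and were extended to hypergraphs in [15]. We prove the versions that we need.

## 3 Preliminaries

**Model of Computation.** We measure *work* (total operations) and *span* (longest chain of dependencies). The integers $1\le r<s$ are constants, and $b=\binom sr$. The notation $\tilde O$ hides powers of $\log n$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-c}$ for any prescribed constant $c$. Our work and span bounds also hold w.h.p. We assume $1/n\le\varepsilon\le1$ and set
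$$\xi=\varepsilon/(8b^2),\qquad \ell=\lceil C\log_2n\rceil,$$
where $C$ is a sufficiently large constant.

**Graph Notation and Definitions.** The graph $G=(V,E)$ is simple and has no isolated vertices. We number the vertices so that the set $N^+(u)$ of larger neighbors of each $u$ has size at most $d=O(\alpha)$. A clique is identified with the increasing tuple of its vertices. Let $\mathcal R$ and $\mathcal S$ be the sets of $r$-cliques and $s$-cliques, and let $n_r=|\mathcal R|$.

For $S\in\mathcal S$ and a set $I\subseteq[s]$ of $r$ positions, the subtuple $S_I$ is a *face* of $S$. For $A\subseteq\mathcal R$, let $\mathcal S[A]$ be the set of $s$-cliques whose faces all lie in $A$. We regard $(A,\mathcal S[A])$ as a hypergraph.

For real $k>0$, let $C_k$ be the largest $A$ for which this hypergraph has minimum degree at least $k$. Its connected components are the *$k$-nuclei*. Let $\mu(R,R')$ be the largest $k$ for which $R$ and $R'$ share a $k$-nucleus, or $0$ if there is none. The *core number* of $R$ is $\kappa(R)=\mu(R,R)$.

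As in [21], the $s$-cliques that connect a nucleus must lie inside it. The pseudocode in [24] links two faces of an $s$-clique at the smaller of their two core numbers. Linking at the minimum over all faces gives the definition used here, and our statements concern this definition.

A *hierarchy* is a rooted tree with leaf set $\mathcal R$ and with labels that do not decrease away from the root. Write $\tilde\mu(R,R')$ for the label of the lowest common ancestor, and let $\tilde\kappa(R)=\tilde\mu(R,R)$. The hierarchy is *$\gamma$-approximate* if $\mu\le\tilde\mu\le\gamma\mu$.

A set $B\subseteq\mathcal R$ is *$\lambda$-connected* if every partition of $B$ into two nonempty sets is crossed by at least $\lambda$ members of $\mathcal S[B]$. Let $\mu_\varepsilon(R,R')$ be the largest integer $k\ge1$ such that $R$ and $R'$ lie in a common $\varepsilon k$-connected subset of $C_k$, or $0$ if there is none. A hierarchy is *robustly $\gamma$-approximate* if
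$$\mu_\varepsilon\le\tilde\mu\le\gamma\mu.$$
Singletons are $\lambda$-connected for every $\lambda$, so both notions imply $\kappa\le\tilde\kappa\le\gamma\kappa$.

**The Exact Peeling Order.** For the analysis, fix an order obtained by repeatedly removing an $r$-clique of minimum degree. The *owner* of an $s$-clique is its first face in this order, and $O_R$ is the set of $s$-cliques owned by $R$. We use three facts.

1. $|O_R|\le\kappa(R)$, because the minimum degree is $|O_R|$ when $R$ is removed.
2. Core numbers do not decrease along the order. Indeed, while the remaining set strictly contains $C_k$, its minimum degree is below $k$, and members of $C_k$ have degree at least $k$.
3. Every core number is at most $d^{s-r}$. To see this, let $u$ be the smallest vertex occurring in a nonempty $C_k$, and take $R\in C_k$ containing $u$. Every member of $\mathcal S[C_k]$ containing $R$ lies in $\{u\}\cup N^+(u)$.

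**Parallel Primitives.** The vertex order can be computed in $O(m)$ work, and the $j$-cliques can be listed in $O(m\alpha^{j-2})$ work for constant $j\ge2$ [22]. Connected components take linear work [12]. These operations, as well as sorting and summation, have polylogarithmic span.

Let $\omega(x,y,z)$ be the exponent of multiplying an $M^x\times M^y$ matrix by an $M^y\times M^z$ matrix, and let $\omega=\omega(1,1,1)$. For every fixed $\eta>0$, a recursive bilinear algorithm multiplies such 0/1 matrices over the integers in $\tilde O(M^{\omega(x,y,z)+\eta})$ work and polylogarithmic span. We use $\omega(1,0.32,1)=2$ [25]. The recent bound $\omega\le9/4$ [18] is used only for numerical examples.

Finally, $\mathrm{COUNT}(G')$ denotes any routine that lists the $r$-cliques of a graph $G'$, each with the number of $s$-cliques containing it.

## 4 Overview of Contributions

Fix a threshold $k$. If $s$-cliques are sampled at a rate of about $\operatorname{polylog}(n)/k$, then peeling the sample approximates $C_k$. Moreover, each $r$-clique has only polylogarithmically many surviving sampled cliques when it is peeled. A small linear sketch suffices to recover these cliques, and they can then be subtracted from the sketches of their other faces. The hypergraph of survivors never has to be counted again.

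The difficulty is to build the initial sketches. An independent sample cannot be described to a counting routine. Sampling vertices does not concentrate, since all the relevant cliques on $R$ may share a vertex outside $R$.

We instead give each vertex a random residue, and sample a clique when its residues sum to zero. Section 5 shows that repeated samples of this kind concentrate. It also shows that each sample is a disjoint union of the clique sets of a few graphs, so that COUNT can measure it. Section 6 gives the algorithm, Section 7 instantiates COUNT, and Section 8 treats the full hierarchy.

## 5 Sampling Cliques by Counting

**The Sample.** Fix a real $k\ge1$, and set
$$q=\lceil4k\rceil\le5k,\qquad t=(s\ell)^s,\qquad L=\lceil50\,\xi^{-2}t^2\ell\rceil.$$
A function $h:V\to\{0,\dots,q-1\}$ *hits* $S$ if $\sum_{v\in S}h(v)\equiv0\pmod q$. Draw $h_1,\dots,h_L$ independently and uniformly. Let $w(S)$ be the number of these functions that hit $S$, and let $w(F)=\sum_{S\in F}w(S)$.

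Call a sequence of $s$-cliques *fresh* if each has a vertex that occurs in no earlier one. Exposing the values of a random $h$ in order shows that it hits every member of a fresh sequence of length $j$ with probability exactly $q^{-j}$. Any two distinct $s$-cliques form a fresh sequence, so hits are pairwise independent.

**Lemma 5.1.** *For every fixed $F\subseteq\mathcal S$ with $|F|\le2k$, w.h.p.*
$$\bigl|w(F)-|F|L/q\bigr|\le\xi kL/q.$$

*Proof.* Let $X_j$ be the number of members of $F$ hit by $h_j$. Fewer than $\ell$ cliques cover fewer than $s\ell$ vertices, and these vertices span at most $t$ cliques of size $s$. So if $X_j>t$, we can greedily select a fresh sequence of $\ell$ hit cliques. Hence
$$\Pr[X_j>t]\le(|F|/q)^\ell\le2^{-\ell}.$$

Let $Y_j=\min(X_j,t)$. Except with probability $L2^{-\ell}$, we have $w(F)=\sum_jY_j$. Also,
$$0\le|F|/q-\mathbb E[Y_j]\le n^s2^{-\ell}\le\xi/10.$$
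By Hoeffding's inequality, $\sum_jY_j$ differs from its mean by more than $\xi L/10$ with probability at most $2\exp(-\xi^2L/(50t^2))\le2e^{-\ell}$. The total error is therefore at most $\xi L/5\le\xi kL/q$ w.h.p. ∎

**Lemma 5.2.** *Every fixed $\varepsilon k$-connected set $B$ is w.h.p. connected by the cliques $S\in\mathcal S[B]$ with $w(S)>0$.*

*Proof.* Expose $h_1,h_2,\dots$ in turn. Let $z_j$ be the number of components of $B$ under the cliques of $\mathcal S[B]$ hit by $h_1,\dots,h_j$.

If $z_j\ge2$, each component is left by at least $\varepsilon k$ cliques of $\mathcal S[B]$. The number $X$ of these that $h_{j+1}$ hits has mean $\nu\ge\varepsilon/5$. Pairwise independence gives
$$\Pr[X>0]\ge\frac{\nu^2}{\mathbb E[X^2]}\ge\frac{\nu}{1+\nu}\ge\frac\varepsilon6.$$
Every component with $X>0$ merges with another, so the number of components falls by at least half the number of such components. Thus $\mathbb E[z_{j+1}-1]\le(1-\varepsilon/12)\,\mathbb E[z_j-1]$. Since $L\ge12\ell/\varepsilon$, we get $\Pr[z_L>1]\le n^re^{-\ell}$. ∎

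**Counting the Sample.** Let $G^*$ have vertex set $V\times[s]$, with $(u,i)$ adjacent to $(v,j)$ whenever $uv\in E$, $u<v$ and $i<j$. It has $O(m)$ edges and arboricity $O(\alpha)$. Its $s$-cliques correspond bijectively to $\mathcal S$, and we identify the two. Its $r$-cliques correspond to pairs $(R,I)$, and $(R,I)$ lies in $S$ exactly when $S_I=R$.

**Lemma 5.3** (after [1])**.** *Given $h$, one can construct $2^{O(\sqrt{\log q})}$ subgraphs of $G^*$ whose sets of $s$-cliques partition the cliques hit by $h$. Each takes $\tilde O(m)$ work and polylogarithmic span to construct, provided $q\le n^{O(1)}$.*

*Proof.* Let $g=\lceil\sqrt{\log_2q}\rceil$ and $p=2^g$. Let $x_v\in\{0,\dots,p-1\}^g$ be the vector of base-$p$ digits of $h(v)$. Call $y\in\{0,\dots,sp-1\}^g$ *admissible* if
$$\sum_{i=0}^{g-1}y_ip^i\in\{0,q,\dots,(s-1)q\}.$$
Then $h$ hits $S$ exactly when $\sum_{v\in S}x_v$ is admissible. The value of the displayed sum, together with $y_0,\dots,y_{i-1}$, determines $y_i$ modulo $p$. So there are at most $s^{g+1}$ admissible vectors.

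Fix an admissible $y$ and set $z_v=sx_v-y$. For $S=(v_1,\dots,v_s)$,
$$\sum_ix_{v_i}=y\iff\Bigl\|\sum_iz_{v_i}\Bigr\|^2=0\iff\sum_{i,j}\langle z_{v_i},z_{v_j}\rangle=0.$$
Consider every symmetric integer $s\times s$ matrix $\Gamma$ whose entries sum to zero and have absolute value at most $g(sp)^2$. There are $2^{O(g)}$ of these.

For each pair $(y,\Gamma)$, form a subgraph of $G^*$ as follows. Keep $(v,i)$ if $\langle z_v,z_v\rangle=\Gamma_{ii}$. Keep an edge between kept vertices $(u,i)$ and $(v,j)$ if $\langle z_u,z_v\rangle=\Gamma_{ij}$. A clique survives exactly when the Gram matrix of its vectors is $\Gamma$, and it then has digit sum $y$. Hence only hit cliques survive, and each hit clique survives for exactly one pair. ∎

**Recovering Cliques from Counts.** A *box* is a set $T=U_1\times\dots\times U_s$ with $U_i\subseteq V$. For $f:V^s\to\mathbb Z$, write $f(T)=\sum_{S\in T}f(S)$.

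**Lemma 5.4.** *There is a random family of $\operatorname{polylog}n$ boxes, called an* extractor*, with the following property. For every fixed nonzero $f$, the values $f(T)$ on these boxes yield, in $\operatorname{polylog}n$ operations, a list of tuples that w.h.p. contains an element of the support of $f$.*

*Proof.* In one trial, for each $i\in[s]$ and $1\le j\le\lceil\log_2n\rceil+1$, independently form a set $U_{i,j}$ by keeping each vertex with probability $2^{-j}$. Include every box $T=U_{1,j_1}\times\dots\times U_{s,j_s}$. For each position and each bit of a vertex number, also include the sub-box of $T$ on which that bit is $1$. Output one tuple for each $T$, reading a bit as $1$ when the sum over its sub-box is nonzero. If $T$ contains exactly one element of the support, this recovers that element.

For nonempty $Y\subseteq V$, choose $j$ with $1/4<|Y|2^{-j}\le1/2$. Then $|Y\cap U_{i,j}|=1$ with probability at least $1/8$. Apply this to the set of first coordinates in the support. On success, apply it to the second coordinates of the support elements that have the isolated first coordinate, and continue in this way. Different positions use independent sets, so some box isolates a support element with probability at least $8^{-s}$. Use $8^s\ell$ independent trials. ∎

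## 6 Approximate Nucleus Decomposition

**Our Algorithm.** Algorithm 1 handles one threshold $k$. It maintains a set $A$ of surviving $r$-cliques, together with counters
$$Z(R,I,T)=\sum_{S\in\mathcal S[A]\cap T,\ S_I=R}w(S).\tag{1}$$
The *sampled degree* of $R$ is $\deg_A(R)=\sum_IZ(R,I,V^s)$. We peel $R$ when this falls below
$$\tau=(1-\xi)kL/q.$$
Note that $\tau\le L$, however large $k$ is. The algorithm has an *exhaustive mode* and a *parallel mode*, which differ only in when peeling stops.

> **Algorithm 1: SKETCH-PEEL$(G,k)$**
>
> 1. Independently draw $h_1,\dots,h_L$ and extractors $\mathcal E_1,\dots,\mathcal E_{\lceil\tau\rceil}$ and $\mathcal E'_1,\dots,\mathcal E'_\ell$. Let $\mathcal T$ consist of their boxes and $V^s$.
> 2. Set $A\leftarrow\mathcal R$. Use COUNT to compute $Z(R,I,T)$ for all $R$, $I$ and $T\in\mathcal T$.
> 3. While $D=\{R\in A:\deg_A(R)<\tau\}$ is nonempty, and in parallel mode for at most $\lceil\ell/\xi\rceil$ rounds:
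>    - (a) For each $R\in D$, list the cliques $S\in\mathcal S[A]$ that contain $R$ and have $w(S)>0$.
>    - (b) For each distinct listed $S$, subtract $w(S)$ from $Z(S_I,I,T)$ for all $I$ and all $T\in\mathcal T$ containing $S$.
>    - (c) Set $A\leftarrow A\setminus D$.
> 4. Return $A$ and its partition $\mathcal P$ into components under $\{S\in\mathcal S[A]:w(S)>0\}$.

*Step 2.* For each $h_j$, each subgraph from Lemma 5.3 and each box $T=U_1\times\dots\times U_s$, delete the vertices $(v,i)$ with $v\notin U_i$ and call COUNT. Summing the answers for $(R,I)$ over the subgraphs and over $j$ gives $Z(R,I,T)$. One further call, on $G^*$, lists $\mathcal R$.

*Step 3(a).* Let $f_R$ equal $w$ on the members of $\mathcal S[A]$ that contain $R$, and zero elsewhere. Its support has fewer than $\tau$ elements, and $f_R(T)=\sum_IZ(R,I,T)$. For $j=1,\dots,\lceil\tau\rceil$, apply $\mathcal E_j$ to $f_R$ with the cliques already found subtracted. Check each proposed tuple directly against $G$, $A$ and $h_1,\dots,h_L$, and keep the new elements of the support.

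*Step 4.* Choose one position set $I_0$. Put $c_{I_0}=1-b$, and put $c_I=1$ for the other $b-1$ position sets. These numbers sum to zero, but no nonempty proper subfamily of them does. For $P\subseteq A$, define
$$f_P(S)=w(S)\sum_{I:\,S_I\in P}c_I\qquad\text{for }S\in\mathcal S[A],$$
and let $f_P$ be zero elsewhere. Its support consists exactly of the sampled cliques of $\mathcal S[A]$ with faces both inside and outside $P$. Its box sums are $f_P(T)=\sum_{R\in P}\sum_Ic_IZ(R,I,T)$.

Start from singletons and run $\ell$ phases. In phase $j$, apply $\mathcal E'_j$ to $f_P$ for every current part $P$, check the proposed tuples, and merge parts along the valid ones.

*Building the tree.* Run Algorithm 1 for all $k_i=(1+\xi)^i\le d^{s-r}$ with $i\ge0$, obtaining $A_i$ and $\mathcal P_i$. Let $\mathcal Q_i$ be the finest partition of $\bigcup_{j\ge i}A_j$ that keeps together every part of every $\mathcal P_j$ with $j\ge i$. It is obtained from $\mathcal Q_{i+1}$ and $\mathcal P_i$ by one connectivity computation.

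Each part of $\mathcal Q_i$ becomes a node with label $k_{i+1}$. Its parent is the part of $\mathcal Q_{i-1}$ containing it, or a root with label $0$ if $i=0$. Each $r$-clique becomes a leaf under the deepest node containing it, or under the root if there is none, and takes its parent's label.

**Theoretical Guarantees and Efficiency.** We first show that the counters simulate peeling of the sample. We then show that peeling the sample approximates $C_k$.

**Lemma 6.1.** *W.h.p., every list in Step 3(a) is complete, equation (1) holds after every round, and Step 4 returns the stated components.*

*Proof.* Condition on $w$, and consider the ideal run in which every list is complete. This run, and hence each function $f_R$ in it, does not depend on the extractors. The function given to $\mathcal E_j$ therefore depends only on $w$ and $\mathcal E_1,\dots,\mathcal E_{j-1}$. By Lemma 5.4 and a union bound, w.h.p. every application to a nonzero function finds a new clique. So $\lceil\tau\rceil$ applications exhaust the support.

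On this event the actual run equals the ideal run, by induction on the rounds. Equation (1) is preserved because the cliques that leave $\mathcal S[A]$ are exactly those with a face in $D$.

In Step 4, the parts at the start of phase $j$ are independent of $\mathcal E'_j$. So w.h.p. every part that is not a whole component merges with another part. The number of parts in each unfinished component at least halves in each phase, and $2^\ell>n_r$. ∎

Put $\rho=1-2\xi$ in exhaustive mode, and $\rho=(1-(b+2)\xi)/b$ in parallel mode.

**Lemma 6.2.** *W.h.p., the returned set satisfies $C_k\subseteq A\subseteq C_{\rho k}$, and every $\varepsilon k$-connected subset of $C_k$ lies in one part of $\mathcal P$.*

*Proof.* For each $R\in C_k$, fix a set $F_R$ of $\lceil k\rceil$ cliques of $\mathcal S[C_k]$ that contain $R$. Apply Lemma 5.1 to these sets and to the sets $O_R$ with $R\notin C_k$. All of them have size at most $2k$, and none depends on the sample.

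For $R\in C_k$ we have $w(F_R)\ge\tau$. As long as $C_k\subseteq A$, every member of $C_k$ thus has sampled degree at least $\tau$. By induction, none is ever peeled.

For $R\notin C_{\rho k}$ we have $|O_R|<\rho k$, and so
$$w(O_R)<(\rho+\xi)kL/q.\tag{2}$$
Let $X=A\setminus C_{\rho k}$.

In exhaustive mode, the right side of (2) equals $\tau$. Suppose that $X$ is nonempty at the end, and let $R$ be the first member of $A$ in the exact peeling order. Core numbers do not decrease along that order, so $R\in X$. Also, $R$ owns every clique of $\mathcal S[A]$ that contains it. Hence $\deg_A(R)\le w(O_R)<\tau$, which contradicts termination.

In parallel mode we use the averaging argument of [13, 24]. The right side of (2) is
$$\frac{1-2\xi}b\cdot\frac{kL}q\le\frac{\tau}{b(1+\xi)}.$$
If $S\in\mathcal S[A]$ has a face in $X$, then its owner is also in $X$. So at the start of any round,
$$\sum_{R\in X}\deg_A(R)\le b\sum_{R\in X}w(O_R)\le\frac{\tau|X|}{1+\xi}.$$
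At most $|X|/(1+\xi)$ members of $X$ have sampled degree at least $\tau$. Thus $D$ is nonempty whenever $X$ is, and each round shrinks $X$ by a factor of at least $1+\xi$. Since $(1+\xi)^{\ell/\xi}\ge2^\ell>n_r$, the set $X$ is empty at the end.

Finally, the union of two intersecting $\varepsilon k$-connected sets is $\varepsilon k$-connected, since any cut of the union cuts one of them. So the maximal such subsets of $C_k$ are disjoint, and there are at most $n_r$ of them. Apply Lemma 5.2 to each, and use $C_k\subseteq A$. ∎

**Theorem 6.3.** *Let $1\le r<s$ be constants and let $1/n\le\varepsilon\le1$. For some*
$$\Lambda=2^{O(\sqrt{\log\alpha})}(\varepsilon^{-1}\log n)^{O(1)},$$
*the algorithm makes at most $\Lambda$ non-adaptive calls to COUNT on subgraphs of $G^*$ and performs $\Lambda(m+n_r)$ further work. W.h.p. it returns a robustly $\gamma$-approximate hierarchy, and in particular values with $\kappa\le\tilde\kappa\le\gamma\kappa$. In exhaustive mode, $\gamma=1+\varepsilon$. In parallel mode, $\gamma=\binom sr+\varepsilon$ and the span outside the calls is $(\varepsilon^{-1}\log n)^{O(1)}$.*

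*Proof.* Assume that Lemmas 6.1 and 6.2 hold at every threshold.

Suppose that $\mu_\varepsilon(R,R')=k\ge1$, and choose $i$ with $k_i\le k<k_{i+1}$. This threshold is processed because $k\le d^{s-r}$. The two cliques lie in an $\varepsilon k_i$-connected subset of $C_{k_i}$, and so they share a part of $\mathcal P_i$. Thus $\tilde\mu(R,R')\ge k_{i+1}>k$.

Conversely, for $j\ge i$, every part of $\mathcal P_j$ is connected by cliques of $\mathcal S[A_j]\subseteq\mathcal S[C_{\rho k_i}]$. Every part of $\mathcal Q_i$ therefore lies in one $\rho k_i$-nucleus. So $\tilde\mu(R,R')=k_{i+1}$ implies $\mu(R,R')\ge\rho k_i$, and the ratio is at most $(1+\xi)/\rho$. This is at most $1+4\xi\le1+\varepsilon$ in exhaustive mode, and at most $b(1+3b\xi)\le b+\varepsilon$ in parallel mode.

The number of thresholds, $L$, $\tau$ and $|\mathcal T|$ are all $(\varepsilon^{-1}\log n)^{O(1)}$, and $q\le5d^{s-r}$. Lemma 5.3 now bounds the number of calls. Their inputs depend only on $G$ and the random choices, so they can be made simultaneously. Each input takes $\tilde O(m)$ work to build, and each output has at most $bn_r$ entries.

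At each threshold, an $r$-clique is peeled at most once and then lists fewer than $\tau$ cliques. Listing and subtraction thus cost $(\varepsilon^{-1}\log n)^{O(1)}$ per $r$-clique. After the first round, we find $D$ by examining only the $r$-cliques whose counters have just changed, so the number of rounds does not affect the work bound. Each phase of Step 4, and each level of the tree, costs $n_r(\varepsilon^{-1}\log n)^{O(1)}$.

Every round, phase and level has span $(\varepsilon^{-1}\log n)^{O(1)}$, if we use sorting to remove duplicates and combine updates. In parallel mode their number has the same bound. ∎

**Comparison to Prior Work.** The cost of the sketches in [6] grows with the largest threshold, and that algorithm is specific to trusses. Here the sample keeps the sketches small at every threshold, and Lemma 5.3 allows a counting routine to build them for any $(r,s)$.

Some dependence on clique algorithms is unavoidable. An $r$-clique has positive core number exactly when it lies in an $s$-clique. So any finite approximation ratio already solves the detection version of COUNT.

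## 7 Bounds from Matrix Multiplication

For $s\ge4$, define
$$\theta_{r,s}=\min\ \omega(a_1,a_3,a_2)-1,$$
where the minimum is over positive integers with $a_1+a_2+a_3=s-1$ and $a_1+a_2\ge r-1$. The next lemma applies the method of [9, 17] around each vertex.

**Lemma 7.1.** *For $s\ge4$ and fixed $\eta>0$, COUNT takes $\tilde O(m\alpha^{\theta_{r,s}+\eta})$ work and polylogarithmic span.*

*Proof.* Take a minimizing triple. Put $\omega^*=\omega(a_1,a_3,a_2)$ and $j=1+a_1+a_2\ge r$. Note that $\omega^*$ is at least the sum of any two of the $a_i$.

For each vertex $u$ with $d_u=|N^+(u)|>0$, form matrices $M_1$ and $M_2$. The rows of $M_i$ are the $a_i$-cliques in $N^+(u)$. The columns of both are the $a_3$-cliques in the *whole* neighborhood of $u$. An entry is $1$ if every vertex of its row is adjacent to every vertex of its column.

If $\{u\}\cup Q_1\cup Q_2$ is a $j$-clique with smallest vertex $u$ and $|Q_i|=a_i$, then entry $(Q_1,Q_2)$ of $M_1M_2^{\mathsf T}$ is the number of $s$-cliques containing it.

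Let $x_u$ be the number of columns. Each column extends $u$ to an $(a_3+1)$-clique, so $\sum_ux_u=O(m\alpha^{a_3-1})$, and the columns can be listed within this bound. Split the columns into blocks of size $d_u^{a_3}$. Up to logarithmic factors, the products cost
$$\sum_u\left(d_u^{\omega^*+\eta}+x_ud_u^{\omega^*+\eta-a_3}\right)=O(m\alpha^{\omega^*-1+\eta}).$$

To obtain the count for $R$, add the counts of the $j$-cliques containing $R$ and divide by $\binom{s-r}{j-r}$. There are $O(m\alpha^{j-2})$ cliques of size $j$ or $r$, and $j-2\le\omega^*-1$. All of these steps have polylogarithmic span. ∎

**Theorem 7.2.** *Fix $\varepsilon,\eta>0$. For $s\ge4$, both modes of Theorem 6.3 can be implemented in $\tilde O(m\alpha^{\theta_{r,s}+\eta})$ work, where:*

1. *$\theta_{r,s}\le s-2-(3-\omega)$ for every $r<s$;*
2. *$\theta_{r,s}\le\omega(s-1)/3-1$ if $3$ divides $s-1$ and $r\le(2s+1)/3$;*
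3. *$\theta_{r,s}=r-2$ if $s-r\le0.32\lfloor(r-1)/2\rfloor$.*

*For $s=3$ the work is $\tilde O(\min\{n^{\omega+\eta},m^{2\omega/(\omega+1)+\eta}\})$. In all cases, parallel mode has polylogarithmic span.*

*Proof.* Subgraphs of $G^*$ have $O(m)$ edges and arboricity $O(\alpha)$, and $2^{O(\sqrt{\log\alpha})}=O(\alpha^{\eta/2})$. So the bound for $s\ge4$ follows from Theorem 6.3 and Lemma 7.1, applied with $\eta/2$.

For item 1, take $(a_1,a_2,a_3)=(s-3,1,1)$. Splitting into square blocks gives exponent at most $s-4+\omega$. For item 2, take all $a_i$ equal. For item 3, take $a_1=\lceil(r-1)/2\rceil$, $a_2=\lfloor(r-1)/2\rfloor$ and $a_3=s-r$. Then
$$\omega(a_1,a_3,a_2)\le(a_1-a_2)+a_2\,\omega(1,0.32,1)=r-1.$$
Every allowed triple has exponent at least $a_1+a_2\ge r-1$, which gives equality.

For $s=3$, COUNT can be implemented by squaring the adjacency matrix. Alternatively, follow [4] with $\Delta=m^{(\omega-1)/(\omega+1)}$. List the triangles that have a vertex of degree at most $\Delta$ in $\tilde O(m\Delta)$ work, and square the adjacency matrix of the other $O(m/\Delta)$ vertices. ∎

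For $\alpha\ge s$, a disjoint union of cliques on $2\alpha$ vertices has arboricity $\alpha$ and $\Theta(m\alpha^{r-2})$ cliques of size $r$. So no algorithm that writes a value for every $r$-clique can have a smaller exponent than the one in item 3.

## 8 The Full Nucleus Hierarchy

A single $s$-clique can join two large parts of a nucleus, and a sample is likely to miss it. To capture such connections we change Step 4.

**Our Algorithm.** Once peeling has produced $A$, compute new counters (1) for this set, with $w\equiv1$, on the boxes of $\mathcal E'_1,\dots,\mathcal E'_\ell$. Run Step 4 with these counters. By the proof of Lemma 6.1, it returns the components of $(A,\mathcal S[A])$.

Since $C_k\subseteq A$, every $k$-nucleus now lies in one part. The proof of Theorem 6.3 then gives $\mu\le\tilde\mu\le\gamma\mu$. It remains to bound the cost of the new counters.

**Theorem 8.1.** *For $r\le2$, Theorems 6.3 and 7.2 hold for $\gamma$-approximate hierarchies, with the calls to COUNT made in two batches.*

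*Proof.* If $r=1$, then $\mathcal S[A]$ is the set of $s$-cliques of the subgraph induced by $A$. If $r=2$, it is the set of $s$-cliques of $(V,A)$. Each box therefore needs one further call on a subgraph of $G^*$. ∎

For $r\ge3$ we use the $r$-wise matrix product algorithm of Alman, Li, Pant, Pratt and Williams [3, Theorem 3]. It provides a constant $\delta_r\in(0,1]$ with the following property. Let $B_1,\dots,B_r$ be 0/1 arrays, where $B_i$ is indexed by all of $x_1,\dots,x_r,y\in[M]$ except $x_i$. Then the sums $\sum_y\prod_iB_i$ can be computed for all $(x_1,\dots,x_r)$ in $O(M^{r+1-\delta_r})$ time.

**Theorem 8.2.** *For every $r\ge3$ there is $\delta>0$ such that, for all constants $s>r$ and $\varepsilon>0$, a $(1+\varepsilon)$-approximate hierarchy can be computed w.h.p. in $\tilde O(n^{s-\delta})$ work. If $s\ge r+2$, then $\tilde O(m\alpha^{s-2-\delta})$ work suffices.*

*Proof.* Consider $j\ge r+1$ variables over $[M]$, with constraints that each involve at most $r$ variables. Given a set $I$ of at most $r$ variables, we claim that the solutions extending each assignment to $I$ can be counted in $\tilde O(M^{j-\delta_r})$ total work.

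Enlarge $I$ to $r$ variables $x_1,\dots,x_r$, choose one more variable $y$, and enumerate the values of the other $j-r-1$. Each constraint omits one of the $r+1$ free variables. If it omits some $x_i$, put it into $B_i$. Otherwise it omits $y$, and we multiply it into the result. Summing out the unwanted variables proves the claim.

The condition $S\in\mathcal S[A]\cap T$ consists of such constraints: each coordinate lies in its set $U_i$, and each subtuple of length $r$ lies in $A$. Taking $j=s$ and $M=n$ gives the counters in $\tilde O(n^{s-\delta_r})$ work.

If $s\ge r+2$, fix the first vertex $u$ of $S$ instead, and let the other $s-1\ge r+1$ variables range over $N^+(u)$. Summing over $u$ costs $\tilde O(\sum_ud_u^{s-1-\delta_r})=\tilde O(m\alpha^{s-2-\delta_r})$.

There are polylogarithmically many boxes and thresholds. By Theorem 7.2, the rest of the algorithm also fits within these bounds for $\delta=\min\{\delta_r,(3-\omega)/2\}$. ∎

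**Why Hypercliques Appear.** An *$s$-hyperclique* in an $r$-uniform hypergraph is a set of $s$ vertices whose $r$-subsets are all hyperedges. Approximate core numbers needed only ordinary cliques. In contrast, exact core numbers and the full hierarchy can both detect hypercliques.

**Theorem 8.3.** *Fix $3\le r<s$, $\gamma\ge1$ and $\theta\ge0$. Suppose that exact $(r,s)$ core numbers, or a $\gamma$-approximate $(r,s)$ hierarchy, can be computed in $\tilde O(m\alpha^\theta)$ work. Then an $s$-hyperclique in an $M$-vertex $r$-uniform hypergraph can be detected in $\tilde O(M^{\theta+r+2})$ work.*

*Proof.* Start with the complete $s$-partite graph on $s$ copies of the hypergraph's vertex set, and call its cliques *main*. A main $r$-clique is *good* if it is a copy of a hyperedge. A hyperclique exists exactly when some main $s$-clique has only good faces.

Let $p=\lceil2\gamma\rceil sM$ and $K=\binom p{s-r}$, so that $K>\gamma M^{s-r}$. For each good $R$, add the following *private* vertices:

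- a clique $W_R$ of size $p$, joined completely to $R$;
- for each $v\in R$, a clique $W_{R,v}$ of size $2$, joined completely to $W_R\cup(R\setminus\{v\})$.

The graph has $O(M^{r+2})$ edges. Ordering the private vertices first shows that its arboricity is $O(M)$.

A main $r$-clique that is not good lies in only $M^{s-r}$ cliques of size $s$, which bounds its core number. A good $R$ lies in exactly $K$ non-main $s$-cliques, namely those inside $R\cup W_R$. Every other face of these cliques omits some $v\in R$. It therefore lies in the clique $(R\setminus\{v\})\cup W_R\cup W_{R,v}$, which has $r+p+1$ vertices. So its core number is at least $\binom{p+1}{s-r}\ge K+1$.

Suppose that a main $s$-clique $S$ has only good faces. Add these faces to $C_{K+1}$. Each of them then lies in its $K$ non-main cliques and in $S$, so they all belong to $C_{K+1}$. Hence some good clique has core number above $K$, and two distinct good cliques satisfy $\tilde\mu\ge\mu>K$.

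Suppose instead that there is no such $S$. For $k>M^{s-r}$, the set $\mathcal S[C_k]$ contains no main clique. So every good clique has core number at most $K$. Moreover, each non-main $s$-clique contains private vertices of exactly one $R$, and each of its faces either equals $R$ or contains a private vertex of $R$. Such cliques cannot connect distinct good cliques. Any two distinct good cliques thus satisfy $\tilde\mu\le\gamma M^{s-r}<K$.

One pass over either kind of output distinguishes the two cases. ∎

Extending the bounds of Theorem 7.2 to either problem would detect hypercliques in $M^{\omega s/3+O(r)}$ work for large $s$, which is $M^{0.75s+O(r)}$ by [18]. The best bound that we know, even for $r=3$, is $O(M^{s-0.1597\lfloor s/4\rfloor})$ [26]. Theorem 8.3 is not an unconditional lower bound, and it is informative only when $s$ is large compared with $r$.

## 9 Conclusion

Up to subpolynomial factors, approximating all nucleus core numbers within $1+\varepsilon$ costs no more than the worst-case cost of counting the $s$-cliques on each $r$-clique. The same holds for a robust hierarchy, and for the full approximate hierarchy when $r\le2$. Since the reduction treats counting as a black box, faster counting algorithms will carry over directly.

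Two questions remain open. Can the factor $2^{O(\sqrt{\log\alpha})}$ be removed? Can the full approximate hierarchy for $s=r+1\ge4$ be computed in $\tilde O(m\alpha^{s-2-\delta})$ work at every arboricity?

## References

[1] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA, 2014.

[2] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA, 2012.

[3] J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[4] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.

[5] R. Anderson, E. W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

[6] P. Burkhardt, V. Faber, D. G. Harris. Bounds and algorithms for graph trusses. arXiv:1806.05523, 2018.

[7] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

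[8] A. Conte, R. Grossi, A. Marino, L. Versari. Efficient estimation of graph trussness. arXiv:2010.00967, 2020.

[9] F. Eisenbrand, F. Grandoni. On the complexity of fixed parameter clique and dominating set. Theoretical Computer Science, 2004.

[10] H. Esfandiari, S. Lattanzi, V. Mirrokni. Parallel and streaming algorithms for $k$-core decomposition. ICML, 2018.

[11] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[12] H. Gazit. An optimal randomized parallel algorithm for finding connected components in a graph. SIAM Journal on Computing, 1991.

[13] M. Ghaffari, S. Lattanzi, S. Mitrović. Improved parallel algorithms for density-based network clustering. ICML, 2019.

[14] M. T. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. Allerton, 2011.

[15] S. Guha, A. McGregor, D. Tench. Vertex and hyperedge connectivity in dynamic graph streams. PODS, 2015.

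[16] D. R. Karger. Random sampling in cut, flow, and network design problems. Mathematics of Operations Research, 1999.

[17] J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Commentationes Mathematicae Universitatis Carolinae, 1985.

[18] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[19] M. Pătraşcu, M. Thorup. The power of simple tabulation hashing. Journal of the ACM, 2012.

[20] A. E. Sarıyüce, A. Pinar. Fast hierarchy construction for dense subgraphs. PVLDB, 2016.

[21] A. E. Sarıyüce, C. Seshadhri, A. Pinar, Ü. V. Çatalyürek. Finding the hierarchy of dense subgraphs using nucleus decompositions. WWW, 2015.

[22] J. Shi, L. Dhulipala, J. Shun. Parallel clique counting and peeling algorithms. ACDA, 2021.

[23] J. Shi, L. Dhulipala, J. Shun. Theoretically and practically efficient parallel nucleus decomposition. arXiv:2111.10980, 2021.

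[24] J. Shi, L. Dhulipala, J. Shun. Parallel algorithms for hierarchical nucleus decomposition. arXiv:2306.08623, 2023.

[25] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA, 2024.

[26] Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
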